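# Decision-Making without Experiments: The Optimal Number of Counterfactual Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

If every patient receives the treatment that a model recommends, the resulting data are maximally imbalanced, and a wrong recommendation can persist forever. Counterfactual elicitation offers a remedy that experiments on nobody: ask what would have happened under the other treatment. We determine how many such queries are needed. Consider a Matérn prior of smoothness $\nu>2$ on $d$ covariates, an unlimited stream of patients, and $m$ noisy queries in expectation. The best Type S error rate that can be guaranteed for patient $t$, for all decision-makers who follow reliable recommendations, is
$$t^{-\nu/(2\nu+d)}+m^{-(d+2)/2},$$
up to subpolynomial factors. The first term is the rate obtained by observing every counterfactual. The exponent of the second grows with the dimension, so $t^{1/(d+2)}$ queries suffice to match a randomized trial with $t$ patients. The optimal rule asks where the treatment effect may be both small and flat. We also find the sharp exponent for every $\nu>1$, and for comparative queries when $\nu>2$. For $d\ge3$, exact comparisons are less useful than noisy outcomes.

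## 1. Introduction

A model of individual treatment effects is useful for decisions when it gets the sign of the effect right. Getting the sign wrong is a Type S error. Sundin et al. (2019) argued that imbalance between the treated and control groups causes such errors. Since experimenting on one patient for the benefit of another is often unacceptable, they proposed to elicit counterfactual outcomes from an expert or a simulator. Their experiments leave the basic quantitative question open: how many queries does it take to make up for the missing experiment?

The answer depends on a fact that a static analysis omits. A deployed model determines which outcomes are observed next. This feedback destroys overlap, but it places data on both treatments next to the decision boundary, so a boundary that has been found can be refined without queries. What feedback can miss is an *island*: a region where the untried treatment is better, surrounded by a region where it is worse.

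Small islands occur only near critical points of the effect whose value is close to zero, and such points are rare. For a smooth effect, an island of height $u$ is present with probability about $u$. It takes $u^{-2}$ queries to detect and contains a fraction $u^{d/2}$ of the patients. Detecting islands down to height $u$ should therefore cost $1/u$ queries on average and leave an error rate of $u^{1+d/2}$. We prove that this trade-off is attainable and optimal.

**Main claims.** For a Matérn prior with $\nu>2$, the long-run error with $m$ expected queries is as follows, up to subpolynomial factors.

| Use of the model | Queries | Type S error rate |
|---|---|---|
| Recommendations are not acted on | noisy outcomes | at least $m^{-\nu/(2\nu+d-1)}$ |
| Reliable recommendations are followed | noisy outcomes | $m^{-(d+2)/2}$ |
| Reliable recommendations are followed | exact comparisons | $m^{-(d+2)/d}$ |

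**Technical contributions.**

1. We give a query rule with a finite-time guarantee for general smooth priors (Theorem 1).
2. We prove matching lower bounds for each Matérn prior with $\nu>1$, and a polynomial separation from learning without feedback (Theorem 2).
3. We determine the long-run rate for comparative queries (Theorem 3).

## 2. Related Work

The estimated Type S error rate and both kinds of query are taken from Sundin et al. (2019). Filstroff et al. (2021) and Gao et al. (2026) develop further decision-aware acquisition criteria, and Yan et al. (2018) bound the label complexity of learning from logged data. In nonparametric active learning (Castro and Nowak, 2008; Minsker, 2012), queries must trace the whole decision boundary. The first row of the table is a Bayesian version of those lower bounds.

Closest to our upper bound is Hu et al. (2022), who find the minimax regret of smooth contextual bandits. We borrow their idea of estimating each outcome from its own side of the boundary. Their algorithm experiments on patients for whom the better treatment is uncertain, and it assumes regular decision regions. Greedy treatment is known to be near-optimal in linear models with diverse covariates (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) characterize its success for finite model classes and find that it typically fails for discretized Lipschitz classes.

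Updating a treatment threshold from nearby data appears in Lansdell et al. (2019), and expanding a certified region appears in Sui et al. (2015). Paid observations (Seldin et al., 2014) and best-action queries (Bacchiocchi et al., 2026) have been studied for bandits that remain free to explore. To our knowledge, the number of queries needed to replace exploration in a nonparametric model had not been determined.

Two further tools are borrowed. We analyze a Bayesian rule through confidence sets, as do Russo and Van Roy (2014). Our local scale $\rho$ is modeled on the decomposition of Fefferman and Phong (1978).

## 3. Problem Formulation

### 3.1. Setup

To avoid boundary effects, let the covariate space be the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$. The outcome functions $f=(f_0,f_1)$ are drawn from a known prior $\Pi$, and the treatment effect is $\tau=f_1-f_0$. Units $X_1,X_2,\dots$ are drawn independently from a distribution $P$ whose density is bounded above and away from zero. Their potential outcomes are
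$$Y_t[a]=f_a(X_t)+\xi_{t,a},$$
with independent standard normal noise. The covariates, the noise and $f$ are mutually independent.

Unit $t$ receives a treatment $A_t\in\{0,1\}$, and $Y_t[A_t]$ is observed. A *point query* about a unit $i$ that has already arrived reveals $Y_i[1-A_i]$. Queries may be made adaptively between arrivals. Let $M$ be their total number over the infinite stream. A query rule has *budget* $m$ if $\mathbb E M\le m$, where the expectation includes the prior.

Let $\mathcal F_t$ be the information available just before unit $t+1$ arrives, and let $\Pi_t$ be the posterior given $\mathcal F_t$.

### 3.2. Assumptions for Causal Inference

Treatments and queries depend only on the observed history and on independent random seeds, which we include in $\mathcal F_0$. Thus there is no hidden confounding. No overlap is assumed.

The initial information $\mathcal F_0$ may contain an observational data set on other units. In the upper bounds it is arbitrary, provided that the posterior accounts for it correctly. In the lower bounds it consists of any number of control units, selected independently of $f$.

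## 4. Methods

**Preliminaries.** Unit $t$ is *mistreated* if $(2A_t-1)\tau(X_t)<0$. Its Type S error rate and regret are
$$\gamma_t=\mathbb P(\text{unit $t$ is mistreated}),\qquad R_t=\mathbb E\big[|\tau(X_t)|\,\mathbb I(\text{unit $t$ is mistreated})\big].$$
Let $\mu_t(x)$ be the posterior mean of $\tau(x)$. The model recommends $\mathbb I(\mu_t(x)>0)$. Its estimated Type S error rate is $\hat\gamma_t(x)=\Pi_t\big(\mu_t(x)\tau(x)\le0\big)$.

**Definition (Compliance).** A decision-maker is *$\delta$-compliant* if it follows the recommendation for unit $t$ whenever $\hat\gamma_{t-1}(X_t)\le\delta$. Its other decisions are unrestricted.

The *greedy* decision-maker of Sundin et al. always follows the recommendation, so it is compliant for every $\delta$. The *$\delta$-cautious* decision-maker gives treatment 1 only when it is recommended and $\hat\gamma_{t-1}(X_t)\le\delta$. Neither of them experiments.

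### 4.1. Querying Where the Effect Is Small and Flat

*Sketch of proof.* We attach to each point a length $\rho(x)$ at which either the value or the slope of $\tau$ becomes visible. Queries reveal the effect at that length. If the value is visible, the decision is settled. Otherwise there is a ball on each side of the boundary where the decision is settled. The factual outcomes in these two balls determine $\tau$ more accurately between them. This settles two smaller balls, and the argument repeats.

For $\beta>1$, let $\|\cdot\|_\beta$ be the Hölder norm that bounds all derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. Write $\|f\|=\max_a\|f_a\|_\beta$.

**Assumption 1 (Smoothness).** $\Pi(\|f\|>L)\le C_1e^{-L/C_1}$ for all $L>0$.

**Assumption 2 (Nondegeneracy).** For independent $f\sim\Pi$ and $X\sim P$, and all $u,v>0$,
$$\mathbb P\big(|\tau(X)|\le u,\ |\nabla\tau(X)|\le v\big)\le C_2\,u\min(v,1)^d .$$

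Define
$$s=\min(\beta,2),\qquad \kappa=s+d(s-1),\qquad \alpha(\beta)=\frac{\kappa}{2s+d-\kappa}=\frac{s+d(s-1)}{s+d(2-s)},$$
and the local scale
$$\rho_f(x)=\min\Big\{1,\ \max\big(|\tau(x)|^{1/s},\,|\nabla\tau(x)|^{1/(s-1)}\big)\Big\}.$$
Assumption 2 implies
$$\mathbb P(\rho_f(X)\le r)\le Cr^\kappa\qquad\text{for all } r>0.\tag{1}$$

**Definition (Flat-effect rule).** Given a resolution $\varepsilon$, put
$$\ell=\log(1/\varepsilon),\quad \lambda=\ell^{3/(s-1)},\quad \Lambda=\ell^4\lambda^{d+2},\quad \eta=e^{-\ell^{3/2}},\quad r_t=(\Lambda/t)^{1/(2s+d)}.$$
The rule queries unit $t$, right after treating it, if and only if
$$r_t\ge\varepsilon\quad\text{and}\quad \Pi_{t-1}\big(\rho_f(X_t)\le r_t\big)>\eta .$$

For a Gaussian process, this requires one $(d+1)$-dimensional normal probability per unit. Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $q>0$. For every sufficiently large $m$ there is an $\varepsilon$ such that, for every $m^{-q}$-compliant decision-maker, the flat-effect rule has budget $m$ and, for all $t\ge1$,*
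$$\gamma_t\le(\log m)^C\Big(t^{-\beta/(2\beta+d)}+m^{-\alpha(\beta)}\Big),$$
$$R_t\le(\log m)^C\Big(t^{-2\beta/(2\beta+d)}+m^{-(\kappa+s)/(2s+d-\kappa)}\Big).$$
*The constant $C$ does not depend on $m$, $t$ or the decision-maker.*

*Comment.* For $\beta\ge2$, the exponents of $m$ are $(d+2)/2$ and $(d+4)/2$. A budget of $N^{1/(d+2)}$ then makes the second term of $\gamma_t$ negligible for the first $N$ units. A budget of $N^{2/(d+4)}$ gives total regret $\tilde O(N^{d/(2\beta+d)})$. This is the rate that Hu et al. (2022) attain by experimenting, for margin exponent one.

### 4.2. Lower Bounds on the Number of Queries

Under the *Matérn prior of smoothness $\nu$*, the functions $f_0,f_1$ are independent centered stationary Gaussian processes. Their Fourier coefficients have variances of order $(1+|k|)^{-2\nu-d}$, $k\in\mathbb Z^d$.

Let $\nu>1$. Assumption 1 holds for every $\beta\in(1,\nu)$, with Gaussian tails, by Kolmogorov's continuity theorem and Fernique's theorem. Assumption 2 holds because $(\tau(x),\nabla\tau(x))$ is a nondegenerate normal vector whose law does not depend on $x$.

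**Theorem 2.** *Take a Matérn prior with $\nu>1$ and any point-query rule with budget $m$. The following bounds hold for all $t$, with $o(1)\to0$ as $m\to\infty$, uniformly in $t$ and the rule.*

*(a) For the $\delta$-cautious decision-maker with $\delta\le m^{-\alpha(\nu)-1}$,*
$$\gamma_t\ge c\,t^{-\nu/(2\nu+d)}+m^{-\alpha(\nu)-o(1)}.$$
*The first term is a lower bound for every decision-maker, even when all counterfactuals are observed.*

*(b) If every unit receives the control, then any recommendation for unit $t$ has the wrong sign with probability at least $m^{-\nu/(2\nu+d-1)-o(1)}$.*

*Comment.* Letting $\beta\uparrow\nu$ in Theorem 1 shows that both exponents in (a) are exact. The exponent $\alpha(\nu)$ increases with $d$ precisely when $\nu>3/2$. As $\nu\downarrow1$, it tends to $1/(d+1)$, as does the exponent in (b).

A greedy decision-maker explores by accident, so part (a) does not apply to it. The exponent $(d+2)/2$ in Theorem 1 is nevertheless optimal for it too.

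**Proposition 1.** *There is a Gaussian prior that satisfies Assumption 1 for every $\beta$, and Assumption 2, with the following property. Under every point-query rule with budget $m\ge1$, the greedy decision-maker has $\liminf_t\gamma_t\ge cm^{-(d+2)/2}$.*

### 4.3. Comparative Observations

A *comparative query* about unit $i$ returns $\mathbb I(\tau(X_i)>0)$ without noise. Suppose that only these queries are available.

**Theorem 3.** *Take a Matérn prior with $\nu>2$, and let $m$ be a large integer.*

*(a) If the first $m$ units are compared, then for every $\delta>0$ every $\delta$-compliant decision-maker has $\limsup_t\gamma_t\le(\log m)^Cm^{-(d+2)/d}$.*

*(b) There is $c>0$ such that, for $\delta\le c$ and every comparison rule with budget $m$, the $\delta$-cautious decision-maker has $\liminf_t\gamma_t\ge cm^{-(d+2)/d}$.*

*Comment.* A comparison must land inside an island to find it, whereas noisy outcomes indicate where to look. Comparisons are therefore better for $d=1$, the exponents agree for $d=2$, and point queries are better for $d\ge3$.

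All proofs are in the Supplementary.

## 5. Discussion and Conclusions

When recommendations are acted on, most of the uncertainty near the decision boundary resolves itself. Queries are needed only where the effect is also flat. This is why a small budget can replace an experiment, even when every propensity is zero or one.

The results have four limitations. They assume a well-specified prior and a periodic domain. The budget is an expectation, and rare instances use many more than $m$ queries. Constants and logarithmic powers grow with $d$, so the benefit of dimension concerns the exponent of $m$ only. Finally, the lower bound for the greedy decision-maker is proved for one Gaussian prior. Whether it holds for each Matérn prior remains open.

---

# Supplementary

Constants $c,C$ may change from line to line. They depend only on $d$, the smoothness, the prior and $P$. Balls $B(x,h)$ are closed. For a candidate $f'$ we write $\tau'=f_1'-f_0'$.

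## A. Proof of Theorem 1

Throughout, $\varepsilon$ is sufficiently small and the decision-maker is $\delta$-compliant with $\delta\ge\eta$. Note that $\eta$ is smaller than every fixed power of $\varepsilon$. No query is made after time $t_*=\Lambda\varepsilon^{-(2s+d)}$. Put $w_n=n^{-\beta/(2\beta+d)}$ and $T=\lceil\varepsilon^{-J}\rceil$, where the constant $J$ is large enough that $T\ge t_*$ and $w_T\le\varepsilon^\kappa$.

### A.1. Confidence Sets

Call $(n,Q)$ *admissible* if $n\le T$ and $Q$ is a dyadic cube with $n\operatorname{vol}(Q)\ge\ell^2$. There are at most $2T^2$ such pairs. Put
$$S=S(n,Q)=\{i:\ n/2<i\le n,\ X_i\in Q\}.$$
Let $G_0$ be the event that $\|f\|\le\ell^2$ and that, for all admissible pairs and both $a$,
$$|S|\ge c\,n\operatorname{vol}(Q),\qquad \Big|\sum_{i\in S}\xi_{i,a}\Big|\le\ell\sqrt{|S|}.$$
Assumption 1 and Chernoff bounds give $\mathbb P(G_0^c)\le e^{-c\ell^2}$.

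Let $\mathcal C_t$ be the set of $f'$ with $\|f'\|\le\ell^2$ that satisfy
$$\Big|\sum_{i\in S}\big(Y_i[a]-f'_a(X_i)\big)\Big|\le\ell\sqrt{|S|}$$
whenever $(n,Q)$ is admissible, $n\le t$, and all the values $Y_i[a]$, $i\in S$, have been observed by time $t$. These sets are $\mathcal F_t$-measurable and decrease with $t$. On $G_0$ they all contain $f$.

Let $G$ be the event that $G_0$ occurs and that both of the following hold:

1. $\mathbb E[(1+\|f\|)\mathbb I(G_0^c)\mid\mathcal F_t]\le\eta^2$ for all $t\ge0$;
2. every unit $t\le t_*$ with $\rho_f(X_t)\le r_t$ is queried.

By the Cauchy–Schwarz inequality and Doob's maximal inequality, the first condition fails with probability at most $Ce^{-c\ell^2}/\eta^2\le\eta$. Given $\mathcal F_{t-1}$ and $X_t$, the law of $f$ is $\Pi_{t-1}$. Hence each unit violates the second condition with probability at most $\eta$. It follows that $\mathbb P(G^c)\le(T+2)\eta$, which is smaller than every fixed power of $\varepsilon$.

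On $G$, for all $t$,
$$\int_{\mathcal C_t^c}(1+\|f'\|)\,d\Pi_t(f')\le\eta^2.\tag{2}$$

Call $x$ *settled at time $t$* if $\mu_t(x)\tau(x)>0$ and $\hat\gamma_t(x)\le\delta$. If $X_{t+1}$ is settled at time $t$, then unit $t+1$ receives the better treatment. **Lemmas S1–S4 are statements on the event $G$.**

**Lemma S1.** *Suppose that $|\tau'(x)-\tau(x)|\le w$ for all $f'\in\mathcal C_n$, and that $|\tau(x)|>w+\eta$. Then $x$ is settled at every time $t\ge n$.*

*Proof.* By (2), $|\mu_t(x)-\tau(x)|\le w+2\ell^2\eta^2\le w+\eta$. So $\mu_t(x)$ has the sign of $\tau(x)$. So does $\tau'(x)$ for every $f'\in\mathcal C_t$, which gives $\hat\gamma_t(x)\le\eta^2\le\delta$. ∎

**Lemma S2 (Extrapolation).** *Let $h\le1/10$, $n\le T$ and $nh^d\ge\ell^3$. Suppose that by time $n$ the value $Y_i[a]$ has been observed for every $i\in(n/2,n]$ with $X_i\in B(y,h)$. Then for $f'\in\mathcal C_n$, the function $g=f'_a-f_a$ satisfies*
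$$|g|+h|\nabla g|\le e(n,h):=C\big(\ell^2h^\beta+\ell(nh^d)^{-1/2}\big)\quad\text{on }B(y,4h).$$

*Proof.* Let $p$ be the Taylor polynomial of $g$ at $y$ of degree $\lceil\beta\rceil-1$. On $B(y,4h)$,
$$|g-p|+h|\nabla(g-p)|\le C\ell^2h^\beta .$$
Let $p_*=\max_{B(y,h)}|p|$, attained at $z$. By scaling and the equivalence of norms on polynomials of bounded degree, $|p|+h|\nabla p|\le C_0p_*$ on $B(y,4h)$.

The set $B(y,h)\cap B(z,h/(2C_0))$ contains a dyadic cube $Q$ of side at least $ch$, and $(n,Q)$ is admissible. On $Q$, the polynomial $p$ has one sign and $|p|\ge p_*/2$. Since $f,f'\in\mathcal C_n$, the average of $g(X_i)$ over $S(n,Q)$ is at most $2\ell/\sqrt{|S|}$ in absolute value. Therefore
$$p_*/2\le C\ell(nh^d)^{-1/2}+C\ell^2h^\beta,$$
and the claim follows. ∎

### A.2. What the Queries Reveal

Fix $x$ with $\rho:=\rho_f(x)\ge\varepsilon$. Put $b=2^{1/(s-1)}\ge2$ and $\Delta=\rho^{s-1}$. For $j\ge0$ put
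$$h_j=2^{-j}\rho/\lambda,\qquad n_j=2^{j(d+2)}\big\lfloor\Lambda(b\rho)^{-(2s+d)}\big\rfloor .$$
The definitions of $\lambda$ and $\Lambda$ give $\ell^2h_j^\beta\le h_j\Delta/\ell$ and $n_jh_j^d\ge c\ell^4(h_j\Delta)^{-2}$. Consequently,
$$n_jh_j^d\ge\ell^3,\qquad e(n_j,h_j)\le h_j\Delta/20.\tag{3}$$
Also, for $y\in B(x,4h_0)$,
$$|\nabla\tau(y)-\nabla\tau(x)|\le C\ell^2h_0^{s-1}\le\Delta/10.\tag{4}$$
Finally, by the definition of $\rho$,
$$|\tau(x)|\ge\rho^s\quad\text{or}\quad|\nabla\tau(x)|\ge\Delta.\tag{5}$$

**Lemma S3.** *Every $f'\in\mathcal C_{n_0}$ satisfies*
$$|\tau'-\tau|+h_0|\nabla(\tau'-\tau)|\le h_0\Delta/10\quad\text{on }B(x,4h_0),$$
*and $\rho_{f'}(x)\ge\rho/b$.*

*Proof.* Suppose first that $\rho<1$. By (4), on $B(x,h_0)$ we have $|\nabla\tau|\le2\Delta$ and $|\tau|\le\rho^s+2\Delta h_0\le2\rho^s$. Hence $\rho_f\le b\rho$ on this ball. If $\rho=1$, the same bound is trivial.

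For $t\le n_0$ we have $r_t\ge b\rho\ge\varepsilon$, so every such unit in $B(x,h_0)$ is queried. Apply Lemma S2 to both treatments and use (3). This proves the first claim. Together with (5), it gives $|\tau'(x)|\ge\rho^s/2$ or $|\nabla\tau'(x)|\ge\Delta/2$, which proves the second. ∎

### A.3. What the Factual Outcomes Reveal

**Lemma S4.** *Let $t\ge1$ and $n=\min(t,T)$. If $\rho=\rho_f(x)\ge\max(\varepsilon,r_n)$ and $x$ is not settled at time $t$, then*
$$|\tau(x)|\le\ell^C\big(w_n+(n\rho^d)^{-1/2}\big).$$

*Proof.* Put $\bar h=2(\ell^4/n)^{1/(2\beta+d)}$, and let $j\ge1$ be the least integer with $h_j\le\bar h$.

We first check that $n_j\le n$. If $j=1$, then $b\ge2$ and $\rho\ge r_n$ give $n_1\le\Lambda\rho^{-(2s+d)}\le n$. If $j>1$, then $\bar h/2<h_j\le\rho\le1$, so
$$n_j\le\ell^4\rho^{2-2s}h_j^{-(d+2)}\le\ell^4h_j^{-(2\beta+d)}\le n .$$
For $i<j$ we have $h_i\ge\min(h_0,\bar h)$, which is bounded below by a power of $\varepsilon$. Hence $\eta\le h_i\Delta/40$.

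Let $(W_i)$ be the statement that $|\tau'-\tau|\le h_i\Delta/10$ on $B(x,2h_i)$ for all $f'\in\mathcal C_{n_i}$. Lemma S3 gives $(W_0)$.

Suppose that $(W_i)$ holds for some $i<j$. Since $x$ is not settled at time $t\ge n_i$, Lemma S1 gives
$$|\tau(x)|\le h_i\Delta/8<\rho^s .$$
By (5), $|\nabla\tau(x)|\ge\Delta$. Let $\omega=\nabla\tau(x)/|\nabla\tau(x)|$ and
$$B^\pm=B(x\pm h_i\omega,\ h_{i+1})\subset B(x,3h_i/2).$$
By (4), every $y\in B^\pm$ satisfies
$$\pm\tau(y)\ge h_i\Delta\Big(\frac12-\frac3{20}-\frac18\Big)>\frac{h_i\Delta}{8}.$$
By $(W_i)$ and Lemma S1, both balls are settled from time $n_i$ on. So every later unit in $B^+$ reveals $Y[1]$, and every later unit in $B^-$ reveals $Y[0]$.

Let $n_{i+1}\le n'\le T$, so that $n'/2\ge n_i$. Apply Lemma S2 to $B^+$ with $a=1$ and to $B^-$ with $a=0$. Both enlarged balls contain $B(x,2h_{i+1})$. Hence
$$|\tau'-\tau|\le2e(n',h_{i+1})\quad\text{on }B(x,2h_{i+1}),\quad\text{for all }f'\in\mathcal C_{n'}.\tag{6}$$
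Taking $n'=n_{i+1}$ and using (3) proves $(W_{i+1})$.

By induction, (6) holds for $i=j-1$ and $n'=n$. Lemma S1 then gives $|\tau(x)|\le2e(n,h_j)+\eta$. Since $\min(\rho/\lambda,\bar h)/2\le h_j\le\bar h$, this is the stated bound. ∎

### A.4. Completion of the Proof

*Number of queries.* Suppose that $G$ occurs and unit $t$ is queried. By (2), some $f'\in\mathcal C_{t-1}$ has $\rho_{f'}(X_t)\le r_t$. If $\rho_f(X_t)>br_t$, then $t>n_0$ for $x=X_t$, and Lemma S3 gives $\rho_{f'}(X_t)>r_t$, a contradiction. Thus $\rho_f(X_t)\le br_t$. Using (1) and $\kappa<2s+d$,
$$\mathbb EM\le C\sum_{t\le t_*}r_t^\kappa+t_*\mathbb P(G^c)\le C\Lambda\,\varepsilon^{-(2s+d-\kappa)}.\tag{7}$$

*Error rate.* The case of unit 1 is trivial. Let $t\ge1$ and $n=\min(t,T)$. By Lemma S4, on $G$ unit $t+1$ can be mistreated only if $X_{t+1}$ lies in one of the sets
$$E_1=\{\rho_f<\max(\varepsilon,r_n)\},\qquad E_2=\{|\tau|\le2\ell^Cw_n\},$$
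$$E_3=\{\rho_f\ge r_n,\ |\tau|\le2\ell^C(n\rho_f^d)^{-1/2}\}.$$
These sets depend on $f$ alone, so Assumption 2 applies to them.

- By (1), $E_1$ has probability at most $C(\varepsilon^\kappa+r_n^\kappa)$. Moreover $r_n^\kappa\le\ell^Cw_n$, because $\kappa/(2s+d)\ge\beta/(2\beta+d)$.
- The set $E_2$ has probability at most $\ell^Cw_n$.
- If $\beta\le2$, then $(nr_n^d)^{-1/2}\le w_n$, so $E_3\subset E_2$. If $\beta>2$, split $E_3$ into the $O(\ell)$ shells $2^{-i-1}<\rho_f\le2^{-i}$. On shell $i$ we have $|\tau|\le\ell^Cn^{-1/2}2^{id/2}$, and also $|\nabla\tau|\le2^{-i}$ if $i\ge1$. So its probability is at most $\ell^Cn^{-1/2}2^{-id/2}$, and the sum over shells is at most $\ell^Cw_n$.

Since $w_n\le w_t+\varepsilon^\kappa$, we obtain $\gamma_{t+1}\le\ell^C(w_t+\varepsilon^\kappa)$.

*Regret.* We claim that $R_{t+1}\le\ell^C(w_t^2+\varepsilon^{\kappa+s})$. If $r_n>1$, then $n<\Lambda$ and the claim is trivial. Otherwise, multiply each probability above by the corresponding bound on $|\tau|$.

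The set $E_1$ contributes at most $C(\varepsilon^{\kappa+s}+r_n^{\kappa+s})$, and $r_n^{\kappa+s}\le\ell^Cw_n^2$. The set $E_2$ contributes at most $\ell^Cw_n^2$. Each shell contributes at most $\ell^C/n$. The contribution of $G^c$ is negligible by Cauchy–Schwarz. Since $2\kappa\ge\kappa+s$, the claim follows.

Finally, choose $\varepsilon$ by $\varepsilon^{2s+d-\kappa}=(\log m)^{C'}/m$, with $C'$ large enough that (7) is at most $m$. For large $m$ we have $m^{-q}\ge\eta$, and Theorem 1 follows. ∎

## B. Proofs of the Lower Bounds

Let $\mathbb H$ be the reproducing kernel Hilbert space of $f_1$. Its squared norm is of order $\sum_k(1+|k|)^{2\nu+d}|\hat g(k)|^2$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/2)$ and is supported in $B(0,1)$. By scaling,
$$\|r^\nu\varphi(\cdot/r)\|_{\mathbb H}\le C\qquad(r\le1/4).$$

We use four standard facts about Gaussian measures (see Bogachev, 1998).

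- **Cameron–Martin.** For $g\in\mathbb H$ and $F\ge0$, we have $\mathbb EF(f_1)=\mathbb E[F(f_1+g)e^{-Z_g-\|g\|_{\mathbb H}^2/2}]$, where $Z_g\sim N(0,\|g\|_{\mathbb H}^2)$ is a linear functional of $f_1$. In particular, shifting a symmetric set by $g$ multiplies its probability by at least $e^{-\|g\|_{\mathbb H}^2/2}$.
- **Decomposition and support.** For orthonormal $e_0,\dots,e_k\in\mathbb H$, we can write $f_1=\sum_i\Xi_ie_i+\tilde f$, with standard normal $\Xi_i$ independent of each other and of $\tilde f$. The support of $f_1$ in $C(\mathcal X)$ is the closure of $\mathbb H$, which here is the whole space.
- **Šidák.** For a countable centered Gaussian family, $\mathbb P(|Z_i|\le a_i\ \forall i)\ge\mathbb P(|Z_1|\le a_1)\,\mathbb P(|Z_i|\le a_i\ \forall i>1)$.
- **Dudley.** A continuous centered Gaussian process on $B(0,1)$ with $\mathbb EZ(0)^2\le1$ and $\mathbb E|Z(x)-Z(y)|^2\le|x-y|^2$ satisfies $\mathbb E\sup|Z|\le C$.

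### B.1. An Undetectable Change of Sign

**Lemma S5.** *Let $g\in\mathbb H$ be supported in a set $U$, with $0\le g\le n^{-1/2}$ and $\|g\|_{\mathbb H}\le K$. Let $E$ be a set with $\Pi(E)\ge p$ such that*
$$P\{x:-g(x)<\tau(x)<0\}\ge v\quad\text{for all }f\in E.$$
*Let $O$ count the values $Y_i[1]$ with $X_i\in U$ that are observed before unit $t$ arrives. If $\mathbb P(f\in E,\ O>n)\le p/4$, then for any recommendation $\hat A$ based on $\mathcal F_{t-1}$,*
$$\mathbb P\big(X_t\in U,\ \hat A(X_t)\text{ is wrong}\big)\ge\frac{pv}{8e}\exp\Big(-K\sqrt{2\log(4/p)}-K^2/2\Big).$$

*Proof.* Let $Q_f$ be the law of the history given $f$, and put $f^+=(f_0,f_1+g)$. Let $L=dQ_f/dQ_{f^+}$. Under $Q_{f^+}$, the quantity $L^2\exp(-\sum g(X_i)^2)$, with the sum over the observed values of $Y[1]$, is an exponential martingale with mean one. By Cauchy–Schwarz, $Q_f(D)^2\le e\,Q_{f^+}(D)$ for every event $D\subset\{O\le n\}$.

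Put $\pi_f=Q_f(O\le n)$. For a fixed $x$, put $z=Q_f(\hat A(x)=0,\ O\le n)\le\pi_f$. Then
$$Q_f(\hat A(x)=1)+Q_{f^+}(\hat A(x)=0)\ge\pi_f-z+z^2/e\ge\pi_f^2/e .$$
Let $\operatorname{err}(f)$ be the probability in the statement, conditional on $f$. Integrating over the points with $-g<\tau<0$ gives
$$\operatorname{err}(f)+\operatorname{err}(f^+)\ge v\pi_f^2/e\qquad(f\in E).$$

Let $E'=E\cap\{Z_g\le K\sqrt{2\log(4/p)}\}$. This removes prior mass at most $p/4$, so $\int_{E'}\pi_f\,d\Pi\ge\Pi(E)/2$. By Cauchy–Schwarz, $\int_{E'}\pi_f^2\,d\Pi\ge p/4$. Integrate the last display over $E'$ and apply the Cameron–Martin formula to the term $\operatorname{err}(f^+)$. ∎

### B.2. Proof of Theorem 2

We apply Lemma S5 to $N$ disjoint translates of one configuration $(U,g,E)$, depending on a small parameter $r$. In each case $K=O(1)$ and $p$ is at least a fixed power of $r$.

At least half of the translates receive at most $2m/N$ queries in expectation. If $m\le Nnp/16$, each of these receives more than $n$ queries with probability at most $p/8$.

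The only other source of values $Y[1]$ is treatment. In part (b) there is none. In part (a) we will have $\tau<0$ on $U$ for $f\in E$. When the cautious decision-maker first gives treatment 1 to a unit in $U$, the posterior probability of $E$ is therefore at most $\delta$. Summing over the possible times of this first treatment,
$$\mathbb P(f\in E,\ \text{some unit in $U$ receives treatment }1)\le\delta.\tag{8}$$
So, provided that $\delta\le p/8$ in part (a),
$$m\le Nnp/16\quad\Longrightarrow\quad\text{error}\ge Npv\,r^{o(1)}.\tag{9}$$

**Part (a), $\nu>2$.** Let $U=B(0,1/4)$, $V=B(0,1/16)$ and $\psi=\varphi(4\,\cdot)$. Write $f_1=\Xi\psi+\tilde f$, where $\Xi$ is a nondegenerate normal variable independent of $(\tilde f,f_0)$. Put
$$Z=\max_V\tau,\qquad\tau_0=\tau-Z\psi .$$
Since $\psi=1$ on $V$, both $\tau_0$ and $Z-\Xi$ are functions of $(\tilde f,f_0)$, and $\max_V\tau_0=0$. Let
$$E_0=\big\{\tau_0\le-\tfrac12\text{ outside }V,\quad\|\tau_0\|_{C^2}\le K_0,\quad|Z-\Xi|\le K_0\big\}.$$
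The first condition holds whenever $\tau$ is uniformly within $1/4$ of a continuous function that has maximum zero and equals $-1$ outside $V$. Hence $\Pi(E_0)>0$ for a large constant $K_0$. On $E_0$, the conditional density of $Z$ given $(\tilde f,f_0)$ is bounded below on $[-2,2]$.

Take $E=E_0\cap\{-2r^2\le Z\le-r^2\}$ and $g=3r^2\psi$. On $E$ we have $\tau<0$ everywhere. Also $\tau+g>0$ wherever $\tau_0>-r^2$, and this set contains a ball of radius $cr$ around a maximizer of $\tau_0$. Thus we may take
$$N=1,\quad n\asymp r^{-4},\quad p\asymp r^2,\quad v\asymp r^d .$$
With $r^2=c/m$, we have $\delta\le p/8$, and (9) gives $m^{-(d+2)/2-o(1)}$.

**Part (a), $1<\nu\le2$.** Here $\kappa=\nu+d(\nu-1)$. Let $U=B(0,r)$ and $u=K_0r^\nu$, with $K_0$ a large constant. Take
$$g=3u\,\varphi(\cdot/r),\qquad E=\{-2u\le\tau\le-u\text{ on }U\}.$$
Then $N\asymp r^{-d}$, $n\asymp r^{-2\nu}$ and $v\asymp r^d$.

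We show that $\Pi(E)\ge r^{\kappa+o(1)}$. Constants belong to $\mathbb H$, so by Cameron–Martin it suffices to bound $\Pi(\sup_U|\tau|\le u/2)$ from below. Let $\tau^{\rm lo}$ be the part of $\tau$ with frequencies $|k|\le1/r$. Let $\zeta$ be $\tau$ minus the quadratic Taylor polynomial of $\tau^{\rm lo}$ at zero. Then $\mathbb E\zeta(0)^2\le Cr^{2\nu}$, and for $x\in U$,
$$\mathbb E|\nabla\zeta(x)|^2\le C\sum_{|k|>1/r}|k|^{2-2\nu-d}+Cr^4\sum_{0<|k|\le1/r}|k|^{6-2\nu-d}\le Cr^{2\nu-2}.$$
By Dudley's bound after rescaling, $\mathbb E\sup_U|\zeta|\le Cr^\nu$. So $\sup_U|\zeta|\le u/4$ with probability at least $1/2$.

The Taylor polynomial is bounded by $u/4$ on $U$ if, for $i=0,1,2$, every derivative of $\tau^{\rm lo}$ of order $i$ at zero is at most $r^{\nu-i}$ in absolute value. These derivatives have standard deviation $O(1)$ for $i\le1$, and $O(r^{\nu-2}\sqrt{\log(1/r)})$ for $i=2$. Šidák's inequality now gives
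$$\Pi(E)\ge c\,r^{\nu}\,r^{d(\nu-1)}\log(1/r)^{-d^2}=:p .$$
Choose $r$ so that $m\asymp Nnp=r^{-(2\nu+d-\kappa)+o(1)}$ and $m\le Nnp/16$. Then $p=m^{-\alpha(\nu)+o(1)}\ge8\delta$, and (9) gives $m^{-\alpha(\nu)-o(1)}$.

**Part (a), the term in $t$.** Condition on the covariates. Let $r=t^{-1/(2\nu+d)}/4$ and $g=r^\nu\varphi((\cdot-X_t)/r)$. Decompose $f_1$ along $g$, and reveal $\tilde f$, $f_0$ and all potential outcomes of the earlier units. The conditional variance of $\tau(X_t)$ is then
$$\sigma^2=\frac{r^{2\nu}}{\|g\|_{\mathbb H}^2+\sum_{i<t}g(X_i)^2}.$$
The denominator has bounded expectation, so $\sigma\ge cr^\nu$ with probability at least $1/2$. By Sheppard's formula for centered bivariate normal vectors, the best guess of the sign errs with probability $\pi^{-1}\arcsin(\sigma/\sigma_0)$, where $\sigma_0^2=\operatorname{Var}\tau(0)$. Hence $\gamma_t\ge ct^{-\nu/(2\nu+d)}$. Averaging this bound with the bound in $m$ proves (a).

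**Part (b).** Fix $\beta\in(1,\nu)$, and let $\mathbf e$ be the first coordinate vector. Take $U=B(0,r)$, $g=r^\nu\varphi(\cdot/r)$ and
$$E=\big\{|\tau(0)|\le r/10,\quad|\nabla\tau(0)-\mathbf e|\le1/10,\quad\|\tau\|_\beta\le\log(1/r)\big\}.$$
The norm has Gaussian tails, so $\Pi(E)\ge cr$.

On $E$, for small $r$, we have $|\nabla\tau-\mathbf e|\le1/5$ on $U$, and hence $|\tau(x)-x_1|\le r/5$ on $B(0,r/2)$. Consider a line parallel to $\mathbf e$ within distance $r/4$ of the origin. Inside $B(0,r/2)$, the function $\tau$ passes through the whole interval $(-r^\nu,0)$ along this line, with slope at most $6/5$. Thus we may take
$$N\asymp r^{-d},\quad n=r^{-2\nu},\quad p\asymp r,\quad v\asymp r^{\nu+d-1}.$$
With $r=cm^{-1/(2\nu+d-1)}$, (9) gives $r^{\nu+o(1)}$. ∎

*Comment.* Sundin et al. also allow queries after the target is seen and before it is treated. This changes the decision for unit $t$ only if such a query is made, and the probabilities of these events sum to at most $m$. The bounds in $m$ in Theorem 2 therefore remain valid as $t\to\infty$.

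### B.3. Proof of Proposition 1

Let $f_0=0$ and $f_1(x)=\theta-\sum_{i=1}^d\sin^2(\pi x_i)$, with $\theta\sim N(0,1)$. Assumption 1 is clear. Assumption 2 holds because $\theta$ has a bounded density, while $\nabla\tau$ is deterministic and $P(|\nabla\tau|\le v)\le Cv^d$.

After the known term is removed, the $k$th observed value of $Y[1]$ can be generated as $\theta+\zeta_k$. Here the $\zeta_k$ are independent standard normal variables, independent of the covariates. Let $S_k$ be the sum of the first $k$ such values. The posterior mean of $\theta$ is $S_k/(k+1)$, so the greedy decision-maker gives treatment 1 only while $S_k>0$.

For an integer $n$, let
$$E=\{n^{-1/2}\le\theta\le2n^{-1/2},\quad S_k<0\text{ for }n\le k<2n\}.$$
Given the first condition, the second holds if $\sum_{k\le n}\zeta_k\le-6\sqrt n$ and the partial sums of the next $n$ noise variables stay below $2\sqrt n$. By Kolmogorov's inequality, $\mathbb P(E)\ge cn^{-1/2}$.

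Take $n=\lceil Cm^2\rceil$, so that $\mathbb P(M\ge n)\le m/n\le\mathbb P(E)/2$. Let $E_t$ be the event that $E$ occurs and fewer than $n$ queries precede unit $t$. It is independent of $X_t$ and has probability at least $cn^{-1/2}$. On $E$ we have $P(\tau>0)\ge cn^{-d/4}$.

On $E$, observations $n+1,\dots,2n$ of $Y[1]$ can come only from queries. So at most $n$ units $t$ satisfy both $E_t$ and $A_t=1$, and $\mathbb P(E_t,A_t=1)\to0$. Therefore
$$\liminf_t\gamma_t\ge cn^{-1/2-d/4}\ge cm^{-(d+2)/2}.\qquad∎$$

## C. Proof of Theorem 3

### C.1. Upper Bound

By martingale convergence, almost surely $\Pi_t\to\Pi_\infty$ weakly on $C(\mathcal X)^2$ and $\mu_t\to\mu_\infty$ uniformly. This has the following consequence, simultaneously for all $x$.

$(*)$ *If $\tau'(x)>0$ for $\Pi_\infty$-almost every $f'$, then all sufficiently late units near $x$ receive treatment 1. The same holds for the negative sign and treatment 0.*

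Indeed, for small $h$ the open set $\{f':\tau'>0\text{ on }B(x,h)\}$ has $\Pi_\infty$-probability above $1-\delta$. By weak convergence, it eventually has $\Pi_t$-probability above $1-\delta$. Also $\mu_\infty(x)>0$, so eventually $\mu_t>0$ on a fixed neighborhood of $x$. Compliance gives $(*)$.

Let $\mathcal S_a$ be the set of points each of whose neighborhoods contains infinitely many units given treatment $a$. These two sets are closed and cover $\mathcal X$.

Fix a countable base of open balls. In each basic ball where $a$ is given infinitely often, the average of $Y_t[a]-f_a(X_t)$ over those units tends to zero almost surely. Since this holds almost surely for the true $f$, it also holds for $\Pi_\infty$-almost every $f'$. By continuity, such $f'$ satisfy $f'_a=f_a$ on $\mathcal S_a$.

By $(*)$, it follows that $\tau=0$ on $\mathcal S_0\cap\mathcal S_1$. So each connected component of $\{\tau\ne0\}$ lies in one of the two sets and is disjoint from the other. If the component contains a compared unit, then $(*)$ shows that it lies in the set of the better treatment. Each compact subset of such a component therefore contains only finitely many mistreated units. Since $\mathbb P(|\tau(X)|\le u)\le Cu$ for all $u$,
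$$\limsup_t\gamma_t\le\mathbb P(\text{the component of $X$ contains none of }X_1,\dots,X_m),$$
where $X\sim P$ is an independent unit.

Take $\beta=s=2$ and $L=\log^2m$, and suppose that $\|f\|\le L$. Let $\tau(x)>0$, the other sign being symmetric. Put $\rho=\rho_f(x)$ and $h=c\rho/L$. The component of $x$ contains a ball of radius $h$:

- If $|\nabla\tau(x)|<\rho$, then $\tau(x)\ge\rho^2$, so $\tau>0$ on $B(x,h)$.
- Otherwise, let $\omega$ be the direction of $\nabla\tau(x)$. For $y\in B(x+h\omega,h)$ we have $\omega\cdot(y-x)\ge|y-x|^2/(2h)$. Taylor's theorem then gives $\tau(y)\ge\tau(x)>0$.

By (1), the last probability is therefore at most
$$\Pi(\|f\|>L)+Cr^{d+2}+\exp\big(-cm(r/L)^d\big)$$
for every $r\in(0,1)$. Taking $r=L(L/m)^{1/d}$ proves (a). ∎

### C.2. Lower Bound

Use $U,V,\psi,Z,\tau_0,E_0$ from the case $\nu>2$ of Section B.2. Define a *virtual run* that uses the same rules, covariates and noise as the real run. In it, every comparison in $U$ is answered with 0, and the run stops if a unit in $U$ is given treatment 1. The virtual run depends on $f_1$ only through its values outside $U$. Call it *bad* if it stops or makes more than $n$ queries.

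On $E_0\cap\{-2\le Z\le-1\}$ we have $\tau<0$, so the real and virtual runs agree until the virtual run stops. Whether the virtual run is bad does not depend on $\Xi$. By the lower bound on the conditional density of $Z$, the argument for (8) and Markov's inequality,
$$c\,\mathbb P(E_0,\ \text{bad})\le\delta+m/n .$$
For small $\delta$ and $n=\lceil Cm\rceil$, this gives $\mathbb P(E_0,\text{ not bad})\ge c$. Hence the event
$$E^+=E_0\cap\{\text{not bad}\}\cap\{r^2\le Z\le2r^2\}$$
has probability at least $cr^2$.

On $E^+$, for small $r$, the two runs agree unless one of the first $n$ virtual query points $z$ has $\tau(z)>0$. Such a point lies in $V$ and satisfies $\tau_0(z)>-2r^2$. A nonpositive function with bounded Hessian obeys $|\nabla\tau_0|^2\le C|\tau_0|$. Hence
$$|\tau(z)|\le2r^2,\qquad|\nabla\tau(z)|\le Cr.\tag{10}$$

Decompose $f_1$ along the span of $\psi,x_1\psi,\dots,x_d\psi$. These functions vanish outside $U$, so the virtual run is independent of the $d+1$ normal coefficients. The affine map from these coefficients to $(\tau(z),\nabla\tau(z))$ has a nonzero determinant that does not depend on $z\in V$. So for each $i\le n$, the probability that the $i$th virtual query point lies in $V$ and satisfies (10) is at most $Cr^{d+2}$.

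Choose $r=cn^{-1/d}$ with $c$ small. Then, with probability at least $cr^2$, the event $E_0\cap\{r^2\le Z\le2r^2\}$ occurs and no unit in $U$ ever receives treatment 1. On this event, $\tau>0$ on a ball of radius $cr$ inside $U$.

Replacing "ever" by "before time $t$" gives a larger event that is independent of $X_t$. The probability that the first treatment in $U$ occurs exactly at time $t$ tends to zero. Therefore
$$\liminf_t\gamma_t\ge cr^{d+2}\ge cm^{-(d+2)/d}.\qquad∎$$
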